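# Completely Uncoupled Dynamics with Fixed Finite Memory Guarantee Pure Nash Equilibrium in an Exponentially Small Share of Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a completely uncoupled dynamic each player sees only his own actions and payoffs. Babichenko proved that finite automata of this kind fail to guarantee convergence to pure Nash equilibrium on a set of games of positive measure. We determine how large this set must be when there are many players. Among the $n$-player games that have a pure equilibrium, consider the share, in Lebesgue measure, of those in which the play converges to pure equilibrium almost surely. We prove the following.

1. If every player has at least two actions and at most $s$ memory states, the share is at most $2\exp(-n2^{-s^2}/44)$.

2. The order $s^2$ is optimal. For a fixed common number of actions, known $n$, and $s$ above a constant, a share of $(1-o(1))\exp(-n2^{-cs^2})$ is attainable. Hence $\Theta(\sqrt{\log n})$ states are necessary and sufficient for the share to tend to one.

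3. For deterministic automata the same statements hold with $s\log s$ in place of $s^2$, and the threshold is $\Theta(\log n/\log\log n)$ states.

## 1 Introduction

A dynamic in a repeatedly played game is *uncoupled* if no player uses the payoff functions of the others. Hart and Mas-Colell [8] showed that such dynamics can reach a pure Nash equilibrium whenever one exists if the players recall two periods, but not if they recall only one. Babichenko [2] studied how many automaton states this task requires.

A dynamic is *completely uncoupled* if a player does not know even his own payoff function, and observes only his own actions and realized payoffs. The regret testing of Foster and Young [5], and its extension by Germano and Lugosi [6], approach mixed equilibria under this restriction. Young's trial and error learning [12] spends most of the time at a pure equilibrium in generic games that have one, but keeps leaving it.

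Our starting point is the main theorem of Babichenko [3, Theorem 1 and Corollary 2]: no completely uncoupled rule with finite memory leads to pure Nash equilibrium in almost every game that has one. The journal version [4] states an impossibility for almost sure convergence of the play itself, without a memory bound. In both versions the conclusion is failure on a set of positive measure. On the other side, if the number of players is known, the exceptional set can be made small by automata that store a rounded copy of the whole payoff table [3, Theorem 6 and Corollary 7].

A set of positive measure may be very small, and for uncoupled dynamics this is what happens. Johnston, Savery, Scott and Tarbush [9] proved that, for a bounded number of actions, best reply with inertia reaches a pure equilibrium in all but an exponentially small share of the $n$-player games that have one. Their later paper [10] covers many actions. So the impossibility result of [8] concerns only rare games. This suggests three questions.

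1. Does the impossibility result of [3] also concern only rare games?

2. How much memory is needed to succeed in most games?

3. Does randomization reduce this amount?

We answer them as follows. The last two answers assume that the players have a fixed common number of actions and know $n$.

1. It concerns nearly all games with many players. A fixed finite memory rule *succeeds* only in an exponentially small share of them (Theorem 1 and Corollary 2).

2. The bound of Theorem 1 has the right form for every memory size above a constant (Theorem 3). In particular, the threshold is $\Theta(\sqrt{\log n})$ states, that is, $\frac12\log\log n+O(1)$ bits (Corollary 4). A payoff table takes exponentially many bits in $n$.

3. It does, almost quadratically. For deterministic automata the threshold is $\Theta(\log n/\log\log n)$ states (Theorem 5 and Corollary 6).

As in [3], success means convergence with probability one, and finite memory means finitely many states. Our negative results do not cover rules that store real numbers or that may fail with small probability. Our positive results make no claim about the speed of convergence.

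Several ideas come from earlier work. The reduction to a finite Markov chain, and signalling by deviations from a reference profile, are taken from [3]. Exhaustive search appears in [3, 8]. That a population of small automata can simulate a Turing machine is known from population protocols [1] and beeping networks [7]. Those models supply a reliable means of communication. Here it has to be built from payoffs, and any given signal is missed by about half of the players.

Section 2 describes the model. Section 3 states the results for general automata, and Section 4 those for deterministic ones. The proofs of the theorems are in Section 5.

## 2 The Model

We write $\log$ for the logarithm to base 2. Digits are binary digits.

### 2.1 The Game

The set of players is $N=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has the action set $A^i=\{1,\dots,m^i\}$, and we assume throughout that $m^i\ge2$. Put $A=A^1\times\dots\times A^n$. Payoffs are bounded, and we normalize them so that $u^i:A\to[0,1)$.

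A profile $a$ is a *pure Nash equilibrium* if $u^i(a)\ge u^i(k,a^{-i})$ for all $i\in N$ and $k\in A^i$. It is *strict* if the inequality is strict whenever $k\ne a^i$.

### 2.2 The Dynamic Setup

The game is played in periods $t=1,2,\dots$. After each period a player observes his own action and his own payoff. A strategy profile *leads to pure Nash equilibrium* in a game if, with probability one, the frequency of the periods in which a pure equilibrium is played tends to one.

### 2.3 Strategy Mappings

An *automaton* consists of a finite set of states, an initial distribution, a mixed action for each state, and a transition rule. The transition rule gives the distribution of the next state as a Borel function of the current state, the action played and the payoff received. The players randomize independently. An automaton is *deterministic* if its initial state, actions and transitions involve no randomization.

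A *completely uncoupled mapping into finite memory strategies* assigns an automaton to each action set. In a mapping with *additional information*, the automaton may also depend on data such as the number of players or the index of the player.

### 2.4 The Share of Games

Let $\lambda$ be Lebesgue measure on the set $[0,1)^{n|A|}$ of games with action profile set $A$. Under $\lambda$ all payoffs are independent and uniform. For a profile $f$ of automata put

$$\rho(f)=\frac{\lambda\{u: f\text{ leads to pure Nash equilibrium in }u\}}{\lambda\{u: u\text{ has a pure Nash equilibrium}\}}.$$

The denominator is at least $1/2$ by Lemma 8 below, and it tends to $1-1/e$ as $n\to\infty$ [11]. Success in every generic game, in the sense of [3], means $\rho(f)=1$.

## 3 Pure Nash Equilibrium

### 3.1 Finite Memory Strategies

Theorem 1 of [3] takes an action profile set in which two players have the same action set. It shows that $\rho<1$ either there or after one of the two is removed. The next theorem needs no such pair, and it bounds $\rho$.

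**Theorem 1** *Let $A$ be an action profile set with $n$ players, each having at least two actions. Let $f$ be any profile of automata with at most $s$ states each. Then $\rho(f)<1$, and*

$$\rho(f)\le 2\exp\Big(-\frac{n}{44\cdot 2^{s^2}}\Big).$$

*The same holds if the transitions may also depend on the actions just played by all the players.*

The automata may differ from one another and may be designed for $A$. So the theorem applies when the players know their number, their indices and all the action sets.

**Corollary 2** *For every completely uncoupled mapping into finite memory strategies and every $m\ge2$ there is $\gamma>0$ with the following property. For every $n$, the mapping leads to pure Nash equilibrium in a share of at most $2e^{-\gamma n}$ of the $n$-player, $m$-action games that have one.*

**Proof.** The automaton assigned to $\{1,\dots,m\}$ has a number $s$ of states that does not depend on $n$. Take $\gamma=2^{-s^2}/44$. ∎

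### 3.2 Additional Information

The term $s^2$ in Theorem 1 counts the transitions that a payoff can make possible or impossible. This may look wasteful, since a player retains only $\log s$ bits about a payoff. It is not: the other players can make him receive the same payoff many times, and collect the bits for him.

**Theorem 3** *For every $m\ge2$ there are constants $c>0$ and $s_0$, and a sequence $\eta_n\to0$, with the following property. For every $n$ and every $s\ge s_0$ there is an automaton with at most $s$ states such that, if all the players use it on $A=\{1,\dots,m\}^n$, then*

$$\rho\ge(1-\eta_n)\exp\big(-n\,2^{-cs^2}\big).$$

*The bound holds even if we count only the games in which, almost surely, one pure equilibrium is played in every period from some time on.*

The automaton depends on $n$. It uses no indices and does not observe the other players.

**Corollary 4** *Fix $m\ge2$ and $\varepsilon\in(0,1)$, and let $n\to\infty$.*

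1. *With at most $(1-\varepsilon)\sqrt{\log n}$ states per player, every profile of automata has $\rho\le2\exp(-n^{\varepsilon}/44)$.*
2. *There is $C=C(m)$ such that identical automata with at most $C\sqrt{\log n}$ states, depending on $n$, attain $\rho\to1$.*

**Proof.** In the first case $2^{s^2}\le n^{1-\varepsilon}$. In the second, apply Theorem 3 with $s=\lceil\sqrt{(2/c)\log n}\,\rceil$. ∎

## 4 Deterministic Automata

For a deterministic automaton a payoff selects a function on the states, rather than a relation. There are only $s^s$ functions, and this count again gives the right order.

**Theorem 5** *For deterministic automata, the bound of Theorem 1 improves to*

$$\rho(f)\le2\exp(-n\,s^{-s}/44).$$

*Theorem 3 holds for deterministic automata with the bound $\rho\ge(1-\eta_n)\exp(-n\,s^{-cs})$.*

**Corollary 6** *For deterministic automata, both parts of Corollary 4 hold with $\log n/\log\log n$ in place of $\sqrt{\log n}$.*

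**Proof.** Let $n$ be large. If $s\le(1-\varepsilon)\log n/\log\log n$, then $s^s\le n^{1-\varepsilon}$. If $s=\lceil(4/c)\log n/\log\log n\rceil$, then $s^{cs}\ge n^2$. Apply Theorem 5. ∎

## 5 Proofs

**Proof of Theorem 1 and of the upper bound in Theorem 5.** We allow the transitions to depend on the whole action profile.

Fix a player $i$ and a profile $a$. The *type* of a number $x$ is the set of pairs of states $(p,q)$ such that player $i$ moves from $p$ to $q$ with positive probability when $a$ is played and he receives $x$. There are at most $Q=2^{s^2}$ types. For deterministic automata we may take $Q=s^s$. Let $\tau=\tau(u)$ be the table of the types of all the payoffs $u^i(a)$.

The profiles of states form a finite Markov chain, and $\tau$ determines which of its transitions have positive probability. For each $\tau$, choose a recurrent class that is reached with positive probability. Choose also a profile $a(\tau)$ that is played with positive probability at some state of this class.

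In every game with table $\tau$, the profile $a(\tau)$ has a positive limiting frequency with positive probability. Hence

$$\text{if $f$ leads to pure Nash equilibrium in $u$, then $a(\tau(u))$ is an equilibrium of $u$.}\tag{1}$$

Draw $u$ from $\lambda$. Let $p_{i,a}$ be the conditional probability, given $\tau$, that $a^i$ is a best reply to $a^{-i}$. It depends only on the types of the $m^i$ payoffs $u^i(\cdot,a^{-i})$. Its mean is $1/m^i$, so Lemma 7 gives

$$E\,p_{i,a}^2\le\frac1{m^i}\Big(1-\frac1{8eQ}\Big).$$

The payoff functions of different players are independent, and they remain so given $\tau$. Thus the conditional probability that $a$ is an equilibrium is $\prod_i p_{i,a}$, and the factors are independent. By (1) and Jensen's inequality, the measure of the games in which $f$ succeeds is at most

$$E\max_a\prod_i p_{i,a}\le\Big(\sum_{a\in A}\prod_i E\,p_{i,a}^2\Big)^{1/2}\le\Big(1-\frac1{8eQ}\Big)^{n/2}\le\exp\Big(-\frac n{44Q}\Big).$$

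The expected number of strict equilibria is one. By Lemma 8, the games with a pure equilibrium therefore have measure at least $1/2$. This proves both upper bounds.

It remains to show that $\rho(f)<1$. Condition on the event that action 1 is strictly dominant for each of the players $2,\dots,n$. This event has positive measure and is independent of $u^1$. On it, almost every game has a unique equilibrium, determined by the best reply of player 1 to $(1,\dots,1)$.

By Lemma 7, with positive probability $0<p_{1,(1,\dots,1)}<1$. For such $\tau$, the profile $a(\tau)$ differs from the equilibrium with positive conditional probability. Now apply (1). ∎

**Lemma 7** *Let $x_1,\dots,x_m$, $m\ge2$, be independent and uniform on $[0,1)$. Let $t_1,\dots,t_m$ be Borel functions with at most $Q$ values each. Let $p$ be the conditional probability that $x_1=\max_k x_k$, given $t_1(x_1),\dots,t_m(x_m)$. Then*

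$$E\,p(1-p)\ge\frac1{8emQ}.$$

**Proof.** The variable $Y=\max_{k\ge2}x_k$ has distribution function $H(y)=y^{m-1}$. Let $x_1'$ be a conditionally independent copy of $x_1$ given $t_1(x_1)$, drawn independently of $x_2,\dots,x_m$. More information lowers the expected conditional variance, so

$$E\,p(1-p)\ge E\operatorname{Var}\big(1_{\{x_1>Y\}}\mid t_1(x_1),x_2,\dots,x_m\big)=\tfrac12E\,|H(x_1)-H(x_1')|.$$

On $J=[1-1/m,1)$ we have $H'\ge m(1-1/m)^{m-1}\ge m/e$. Hence, for $x\in J$ and every $y\in[0,1)$,

$$|H(x)-H(y)|\ge\frac me\,\big|x-\max(y,1-1/m)\big|.$$

The integral of the distance from a point, over a set of measure $\mu$, is at least $\mu^2/4$. So for every level set $C$ of $t_1$ and every $y$,

$$\int_C|H(x)-H(y)|\,dx\ge\frac m{4e}\,|C\cap J|^2,$$

where $|C\cap J|$ denotes Lebesgue measure. Average over $y\in C$ and sum over the level sets of positive measure. The numbers $|C\cap J|$ add up to $1/m$, so their squares add up to at least $1/(m^2Q)$. Therefore $E|H(x_1)-H(x_1')|\ge1/(4emQ)$. ∎

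**Lemma 8** *For each $a\in A$ let $C_a$ be an event that is determined by the payoffs $u^i(k,a^{-i})$, $i\in N$, $k\in A^i$, and that implies that $a$ is a strict equilibrium. If $\kappa=\sum_a\lambda(C_a)\in(0,1]$, then $\lambda(\bigcup_aC_a)\ge\kappa/2$.*

**Proof.** If $a$ and $b$ differ in exactly one coordinate, then $C_a$ and $C_b$ are disjoint. If they differ in more coordinates, the two events depend on disjoint sets of payoffs and are independent. So the number $X$ of events that occur satisfies $EX^2\le\kappa+\kappa^2$. Hence $\lambda(X>0)\ge(EX)^2/EX^2\ge\kappa/2$. ∎

**Proof of Theorem 3 and of the lower bound in Theorem 5.** Fix $m$. We may assume that $n$ is large, by taking $\eta_n=1$ for the other values. All $o(1)$ terms depend only on $m$ and $n$.

Each player will have a *register* with values in $\{0,\dots,r-1\}$, and further memory whose size depends only on $m$. The admissible values of $r$, and the corresponding precision $h$, are:

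- in the randomized case, $r$ is even and $h=r^2/2$;
- in the deterministic case, $r$ is a power of 2 and $h=r\log r$.

Let $r^*$ be the least admissible value with $h\ge2\log n$. We assume $20m\le r\le r^*$, so that $h=O(\log n)$, and we choose $r$ at the end.

We first describe the games in which the automaton will succeed. Then we construct the automaton in seven steps. Finally we estimate the measure of these games.

*Clear profiles.* A profile $a$ is *clear* if

$$\lfloor2^hu^i(a)\rfloor>\lfloor2^hu^i(k,a^{-i})\rfloor\qquad\text{for all }i\text{ and all }k\ne a^i.$$

A clear profile is a strict equilibrium.

*Good games.* For $D\subseteq N$, let $e(D)$ be the profile in which the members of $D$ play 2 and the others play 1. Put $w^i=u^i(e(\emptyset))$. Player $i$ *distinguishes* $D$ from $D'$ if the first digits of $u^i(e(D))$ and $u^i(e(D'))$ differ. He *hears* $D$ if he distinguishes $D$ from $\emptyset$.

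Put $\theta=(3\ln\ln n)/n$ and $L=\lfloor\ln^2n\rfloor$. Define *groups* by

$$G_0=\emptyset,\qquad G_{j+1}=\{i:u^i(e(G_j))<\theta\}.$$

Let $K$ be the least $j$ with $G_{j+1}=\emptyset$, if there is one. The *name* of player $i$ is

$$\nu^i=\sum_{j\le K:\ i\text{ hears }G_j}2^{j-1}.$$

Let $\mathcal D$ consist of the singletons and of the nonempty sets of the form $\{i:\nu^i\ge v\}$. Then $|\mathcal D|\le2n$. A game is *good* if:

- **(G1)** $2L\le K\le\ln^4n$, and $G_1,\dots,G_K$ are pairwise disjoint;
- **(G2)** every player hears some $G_j$ with $L<j\le K$;
- **(G3)** the names are distinct;
- **(G4)** for every $D\in\mathcal D$, every player distinguishes $G_j$ from $G_j\triangle D$ for some $1\le j\le K$.

*Spreading profiles.* For a profile $a$ put $D^*=\{i:a^i\ne1\}$. For $D\subseteq D^*$, let $a_D$ equal $a$ on $D$ and 1 elsewhere. Define

$$D_0=D^*\cap G_1,\qquad D_{t+1}=D_t\cup\{i\in D^*:\lfloor r\,u^i(a_{D_t})\rfloor\ne\lfloor r\,w^i\rfloor\}.\tag{2}$$

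We say that $a$ *spreads* if $D_t=D^*$ for some $t$.

The automaton will have the following property.

> $(*)$ If the game is good, has a clear profile, and all its clear profiles spread, then almost surely one clear profile is played from some time on.

We describe its behavior in a good game. In situations that the description does not cover, the transitions are fixed arbitrarily.

Time is divided into *frames* whose length depends only on $m$. The periods of a frame are called *slots*. They are, in order, the reference, clock, reply, sieve and trial slots, followed by one slot for each element of a finite set of *messages*.

Each player keeps a *candidate* action, initially 1, and plays it in the trial slot. In the other slots he plays 1 unless a rule below says otherwise. Thus the reference slot shows him $w^i$. In the first period he records the first digit of $w^i$, and whether $w^i<\theta$, that is, whether he belongs to $G_1$.

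**Step 1: the clock.** A player is *on duty* in a frame if his payoff in the preceding clock slot was below $\theta$. Nobody is on duty in the first frame. The players on duty play 2 in the clock slot.

The sets on duty are therefore $G_0,G_1,\dots,G_K,G_0,G_1,\dots$. A *round* consists of $K+1$ consecutive frames in which $G_1,\dots,G_K,G_0$ are on duty. No player has to count the frames.

The group $G_j$ *sends* a message by playing 2 in the slot of that message. Let $1\le j<K$ and $i\in G_{j+1}$. In this slot player $i$ receives a payoff below $\theta$. In the other message slots he receives $w^i$, which is at least $\theta$ because $i\notin G_1$. So all the members of $G_{j+1}$ learn the message.

**Step 2: the machine.** The groups simulate a deterministic machine with a finite control and a tape over a finite alphabet. The tape is initially blank, and its nonblank cells always form an initial segment.

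The machine works in *passes*. In a pass the control visits the cells from left to right, up to and including the first blank one. At each cell it rewrites the symbol and changes its state. The state at the end of a pass starts the next pass. The state includes the parity of the number of completed passes.

Such a machine can run any one-tape Turing program, with constant extra space, by marking the position of the head. A right move takes one pass. For a left move, an auxiliary mark is advanced from the first cell, one cell at a time, until a pass finds the head in the cell that follows the mark. The head is then moved to the mark. Our program will depend only on $m$ and on which of the two cases we treat, and it will use $O(\log n)<L$ cells.

Every member of $G_j$ stores the symbol in cell $j$. A pass takes one round: each group receives the control state, updates its symbol, and sends the new state. The group that ends the pass marks its message as an *announcement*, and the later groups repeat the announced state.

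Every player stores the last announced state he has learned, initially the starting state. He learns an announcement when, in its slot, the first digit of his payoff differs from that of $w^i$. This cannot happen in an unused slot. By (G2), it happens to every player in every round. In particular, the members of $G_1$ know the state with which to start the next pass.

Each announced state carries a *command*, possibly an empty one. A player who learns a state different from the stored one executes its command during the next frame. Consecutive announced states differ in parity, and nothing is sent in the last frame of a round. Hence every player executes every command exactly once, within the round in which it is announced.

The machine follows each nonempty command by a pass with an empty command.

**Step 3: questions.** Every player has four more bits: *waiting*, *selected*, *sender*, and a *flag*. These bits and the register are initially zero. The machine can ask two questions:

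- (Q1) Is some player waiting?
- (Q2) Is there a selected player whose register is 0?

In the reply slot a player plays 2 if he is on duty or is a sender, but not both. He raises his flag whenever the first digits of his payoffs in the clock and reply slots of a frame differ.

To ask a question, the machine issues three commands. The first clears all sender bits. The second lowers all flags. The third makes senders of the players who have the property in question. Let $D$ be the set of these players.

If $D=\emptyset$, the profiles in the two slots coincide, and all flags stay down. If $D\in\mathcal D$, then during the following round these profiles are $e(G_j)$ and $e(G_j\triangle D)$. By (G4), all flags are then up at the end of that round.

In both cases the members of $G_1$ agree on the correct answer, and they enter it into the control state. The machine ignores the flags at all other times. We will only ask questions for which $D\in\mathcal D\cup\{\emptyset\}$.

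**Step 4: the roll call.** The members of $G_j$, $1\le j\le K$, also store a bit $v_j$. These bits form a counter $v=\sum_jv_j2^{j-1}$.

Three commands concern the counter. They are carried out by all $K$ groups in the round after their announcement. For this purpose messages have an extra component, which $G_1$ initializes.

- *Reset:* each group sets $v_j=0$.
- *Add:* the groups add one to $v$, passing the carry along.
- *Sieve:* each group with $v_j=0$ plays 2 in the sieve slot.

A player ceases to be selected whenever the first digit of his payoff in the sieve slot differs from that of $w^i$.

A *roll call* begins by making all players waiting and resetting the counter. It then repeats the following.

1. Select exactly the waiting players, and sieve.
2. Set all registers to 0 and ask (Q2). If the answer is yes, deal with the selected player as Step 6 prescribes, and then order him to stop waiting.
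3. Ask (Q1). If nobody is waiting, stop. Otherwise add one to $v$.

We claim that at the start of each iteration the waiting players are exactly those with $\nu^i\ge v$. This is true for $v=0$. A selected player survives the sieve if and only if $v_j=1$ for every group $G_j$ that he hears. This condition implies $\nu^i\le v$, and it holds when $\nu^i=v$. So the survivors are exactly the players named $v$, and the claim follows by induction.

By (G3) there is at most one survivor. Hence all the questions are of the permitted kind, and the roll call selects every player, alone, in the order of the names.

**Step 5: reading a payoff.** One command sets all registers to 0, and another adds one to all registers modulo $r$.

At the very start, the machine selects everybody and sets the registers to 0. It then adds one and asks (Q2), repeatedly, until the answer is yes. Here $D$ is $\emptyset$ or $N\in\mathcal D$. In this way the machine learns $r$.

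When a single player is selected, the machine can now load any value into his register. It can also read the register, by counting the additions needed to bring it to 0.

For $k=0,\dots,m-1$ there is a command $\mathrm{Read}_k$. The selected player executes it by playing his candidate, shifted cyclically by $k$, in the trial slot. The others play their candidates. Let $x$ be his payoff and $p$ the value of his register. He replaces $p$ as follows.

- *Randomized case.* Arrange the first $h$ digits of $x$ in an array $x_{p,q}$, with $0\le p<r$ and $0\le q<r/2$. He draws $q$ uniformly and puts $2q+x_{p,q}$ in the register.
- *Deterministic case.* Divide the first $h$ digits of $x$ into $r$ blocks of length $\log r$, numbered from 0. He puts block number $p$ in the register.

For each $p$, the machine loads $p$, issues $\mathrm{Read}_k$, and reads the register. In the randomized case the result reveals both $q$ and $x_{p,q}$, and the machine repeats these three operations until every $q$ has appeared.

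So, almost surely in finite time and without error, the machine learns $\lfloor2^hx\rfloor$. This takes $O(h)$ tape cells.

**Step 6: the search.** The machine performs a roll call in which it reads the $m$ truncated payoffs of each player in turn. It keeps only one bit from one player to the next, recording whether all the inequalities checked so far hold. In this way it decides whether the profile of candidates is clear.

If the profile is not clear, a second roll call advances it like an odometer. On command, the selected player moves his candidate to the next action cyclically. He sets his register to 0 if the candidate has returned to 1, and to 1 otherwise. The machine asks (Q2), and after the first negative answer it leaves the remaining candidates unchanged. The search then resumes.

The candidates run through all of $A$. So if a clear profile exists, the machine almost surely finds one. Call it $a$.

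**Step 7: stopping.** The machine now announces the command *Ready*. The players cannot switch to $a$ as soon as they learn this, since that would destroy the signals on which the others still rely.

A player is *ready* from the beginning of the frame in which he executes this command. In the reference slot of that frame he stores $\lfloor rw^i\rfloor$ in his register. A ready player ignores later announcements, keeps his candidate and register, is not a sender, and goes on duty in at most one frame. The last restriction does not disturb the current round, in which each player is on duty at most once.

To *settle* means to play the candidate in all future periods. A ready player settles at the end of a frame in either of two cases:

- he belongs to $G_1$, and his payoff in the clock slot was below $\theta$;
- his payoff $x$ in the reference slot was such that $\lfloor rx\rfloor$ differs from his register.

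Nobody settles before the end of the current round. At that moment everybody is ready, and exactly the members of $G_1$ settle.

Unsettled players continue to play 1 in the reference slot. So the profiles in the following reference slots are $a_{D_0},a_{D_1},\dots$, as in (2). If $a$ spreads, all the players in $D^*$ settle. Every other player has candidate 1, and departs from action 1 in at most one more frame. Thus $a$ is played from some time on. This proves $(*)$.

**The number of states.** Besides the register, a player stores the number of the slot, his candidate, one tape symbol, and a bounded number of messages and bits. So the automaton has at most $C_0r$ states, where $C_0$ depends only on $m$. All the players use the same automaton. The only randomization is in the randomized case of Step 5.

**The measure of the games.** Let $C_a$ be the event that $a$ is clear, and write $\lambda(C_a)=\kappa m^{-n}$. The number $\kappa\le1$ does not depend on $a$.

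The probability that two of $m$ independent payoffs share their first $h$ digits is at most $m^22^{-h}$. By symmetry, the inequalities required of a given player therefore hold with probability at least $(1-m^22^{-h})/m$. Since $h\ge r\ge20m$, this is at least $1/(2m)$, and

$$\kappa\ge(1-m^22^{-h})^n\ge\exp(-2m^2n2^{-h}).\tag{3}$$

Let $W$ be the set of games that satisfy the hypotheses of $(*)$. By Lemma 10,

$$\lambda(W)\ge\lambda\Big(\bigcup_aC_a\Big)-\kappa\Big(\frac{3m}r+o(1)\Big).\tag{4}$$

Given $s\ge s_0$, let $r$ be the largest admissible value not exceeding $\min(s/C_0,r^*)$. If $s_0$ and $n$ are large enough, then $r\ge20m$. There are two cases.

*Case $r=r^*$.* Then $r\to\infty$ with $n$, and $1-\kappa\le2m^2/n$ by (3). The expected number of equilibria that are not clear is $1-\kappa$. So by (4), $W$ contains all the games with a pure equilibrium except for a set of measure $o(1)$. Hence $\rho\ge1-o(1)$.

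*Case $r<r^*$.* We have $3m/r\le3/20$, so Lemma 8 and (4) give $\lambda(W)\ge\kappa/4$. Also $h<2\log n$, so $n2^{-h/4}\ge\sqrt n$. Finally $4m^2\le2^{3h/4}$. By (3),

$$\rho\ge\lambda(W)\ge\tfrac14\exp\big(-\tfrac12n2^{-h/4}\big)\ge\exp\big(-n2^{-h/4}\big).$$

In this case $r\ge s/(2C_0)$. So for large $s_0$ and a suitable $c=c(m)>0$, we have $h/4\ge cs^2$ in the randomized case and $h/4\ge cs\log s$ in the deterministic case. Both lower bounds follow. ∎

**Lemma 9** *The good games have measure $1-o(1)$. Whether a game is good can be decided by adaptively inspecting the payoffs at $O(n\ln^4n)$ profiles.*

**Proof.** Inspect the payoff vectors at $e(G_0),e(G_1),\dots$ in order. Stop when a group repeats or its index exceeds $\ln^4n$.

Until then, each inspected profile is new. So we may take the inspected vectors from a sequence $\xi_0,\xi_1,\dots$ of independent uniform vectors in $[0,1)^n$, with $G_{j+1}=\{i:\xi_j^i<\theta\}$. We estimate the relevant probabilities for this sequence.

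Each of these sets is empty with probability $(1-\theta)^n=(1+o(1))\ln^{-3}n$, independently of the others. Hence $2L\le K\le\ln^4n$ with probability $1-o(1)$. The probability that some player belongs to two of the first $\lfloor\ln^4n\rfloor$ sets is at most $n(\theta\ln^4n)^2=o(1)$. This gives (G1).

Consider the events that the first digits of $\xi^i_j$ and $\xi^i_0$ differ, for $i\in N$ and $1\le j\le2L$. They are independent, and each has probability $1/2$. So the probability that (G1) holds while (G2) or (G3) fails is at most $(n+n^2)2^{-L}=o(1)$.

Now condition on the inspected vectors, and suppose that (G1)–(G3) hold. These vectors determine $\mathcal D$, and the payoffs at all other profiles are still independent and uniform.

Fix $D\in\mathcal D$. The sets $G_j\triangle D$, $1\le j\le K$, are distinct. If $G_j\triangle D=G_{j'}$ with $0\le j'\le K$, then $j'\ne j$ and $D=G_j\cup G_{j'}$. This is possible for at most two values of $j$. So at least $K-2$ of the profiles $e(G_j\triangle D)$ are new, and a given player violates (G4) for $D$ with probability at most $2^{2-K}$. Thus (G4) fails with probability at most $2n^22^{2-2L}=o(1)$.

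Checking (G4) requires at most $2nK$ further profiles. ∎

**Lemma 10** *Let $B_a$ be the event that the game is not good or that $a$ does not spread. Then*

$$\sum_a\lambda(C_a\cap B_a)\le\kappa\Big(\frac{3m}r+o(1)\Big).$$

**Proof.** Draw a game $\tilde u$ from $\lambda$ and, independently, a uniform profile $a$. Obtain $u$ from $\tilde u$ by redrawing the payoffs $u^i(k,a^{-i})$, $i\in N$, $k\in A^i$, from their conditional distribution given $C_a$. Given $a$, the game $u$ has distribution $\lambda(\cdot\mid C_a)$. So the sum in the lemma equals $\kappa$ times the probability that $u\in B_a$.

The games $u$ and $\tilde u$ differ only at profiles that differ from $a$ in at most one coordinate. Since $a$ is independent of $\tilde u$, the inspection of $\tilde u$ in Lemma 9 meets such a profile with probability $O(n\ln^4n)\cdot nm/m^n=o(1)$. If it does not, the inspection of $u$ has the same outcome. Hence $u$ is good with probability $1-o(1)$.

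We estimate the probability of spreading separately, without conditioning on goodness. With probability $1-o(1)$ we have $|D^*|\ge2$, and then the payoffs $w^i$ are not redrawn. So the probability that $|D^*|\ge2$ and $D_0=\emptyset$ is at most $(1-\theta/2)^n=o(1)$.

Fix $a$ and $(w^i)_{i\in N}$ with $|D^*|\ge2$ and $D_0\ne\emptyset$. Consider the payoffs

$$u^i(a_D),\qquad\emptyset\ne D\subsetneq D^*,\quad i\in D^*\setminus D.$$

For each player $i$, only the one with $D=D^*\setminus\{i\}$ is redrawn. The event $C_a$ is an intersection of events that concern one player each, and each of them has probability at least $1/(2m)$. So the listed payoffs are independent, and each has density at most $2m$.

Suppose that the sequence (2) has just reached a new set $D_t$, with $|D^*\setminus D_t|=k\ge1$. The next step uses $k$ of the listed payoffs, none of which has been used before. The sequence stops there only if each of them falls in a prescribed interval of length $1/r$. This has conditional probability at most $(2m/r)^k$.

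Each value of $k$ is reached at most once. So $a$ fails to spread with probability at most

$$\sum_{k\ge1}\Big(\frac{2m}r\Big)^k\le\frac{3m}r,$$

where we used $r\ge20m$. ∎
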